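# The Quadratic Assignment Problem with an Anti-Monge and a Circulant Matrix: All Cases with a Constant Optimal Permutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burkard, Çela, Rote and Woeginger proved that one fixed permutation solves the Quadratic Assignment Problem QAP$(A,B)$ whenever $A$ is a monotone Anti-Monge matrix and $B$ is a benevolent Toeplitz matrix. They asked which Toeplitz matrices $B$ admit such a fixed optimal permutation. We answer this question for circulant matrices of every order. The answer is a new class, the *lexicographically benevolent* circulants. It can be recognized in polynomial time, and the optimal permutation is explicit. If $A$ ranges over all Anti-Monge matrices, monotone or not, the same class is the complete answer among all Toeplitz matrices.

For monotone $A$ we also obtain exact results on non-circulant matrices. Benevolence is necessary for the permutation in the original theorem. Among the periodic generating functions and among those of finite support, we determine all whose Toeplitz matrices admit a fixed optimal permutation for infinitely many orders.

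## 1 Introduction

For real $n\times n$ matrices $A=(a_{ij})$ and $B=(b_{ij})$, the *Quadratic Assignment Problem* QAP$(A,B)$ asks for a permutation $\pi$ of $\{1,\dots,n\}$ that minimizes

$$Z(\pi,A,B)=\sum_{i=1}^n\sum_{j=1}^n a_{\pi(i)\pi(j)}\,b_{ij}.$$

The problem is NP-hard, but in some structured cases the optimal permutation is independent of $A$. Following Burkard, Çela, Rote and Woeginger [2], we say that $B$ has the *constant permutation property* with respect to a class of matrices if a single permutation solves QAP$(A,B)$ for every $A$ in the class. Unless another class is named, we mean the monotone Anti-Monge matrices. The matrix classes are defined in Section 2.

**Earlier work.** The main theorem of [2] establishes this property for benevolent Toeplitz matrices. It contains a rearrangement theorem of Hardy, Littlewood and Pólya [8] and Supnick's theorem on shortest tours [12]. The same paper treats periodic repetitions of benevolent circulants, and matrices of bandwidth one. It leaves open the characterization of all Toeplitz matrices with the property.

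The later results known to us give further sufficient conditions. Demidenko, Finke and Gordon [7] and Demidenko [6] relax the hypotheses under which a prescribed permutation is optimal. Çela, Deineko and Woeginger treat multi-cut matrices [3], extending a result of Pferschy, Rudolf and Woeginger [10], and they combine several solvable cases in [4]. Related theorems hold for Kalmanson matrices [5] and Robinson matrices [9]. In analysis, Pruss [11] proves rearrangement inequalities of the same type on cycles and regular trees.

**Circulant matrices.** Our main result, Theorem 2.4, gives a condition that is both necessary and sufficient, with the permutation not prescribed in advance. The entries of a benevolent circulant grow with the distance on one circle. In a lexicographically benevolent circulant, the indices are wound around several circles by multipliers $u_1,\dots,u_s$, and each circle orders the indices that the earlier circles fail to separate. All these matrices have the constant permutation property, and no other circulant has it.

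Sufficiency is proved by two-point rearrangement, a method that goes back to [8] and [1] and was developed for graphs in [11]. Our contribution there is the choice of involutions. Necessity is the main step. It starts from the observation, familiar from Faber–Krahn inequalities, that a rearranged extremal eigenvector is again an eigenvector. From this we extract the multipliers one at a time.

**Other Toeplitz matrices.** Theorem 2.4 also contains the converse of the main theorem of [2]. Sections 4 and 5 treat the two other families studied in [2], periodic generating functions and generating functions of finite support. In both cases we decide exactly when the property holds for infinitely many orders $n$.

## 2 The Main Result

We begin with the notions from [2].

**Definition 2.1** A matrix $A$ is *Anti-Monge* if $a_{ij}+a_{kl}\ge a_{il}+a_{kj}$ for $i<k$ and $j<l$. It is *monotone* if its rows and columns are non-decreasing. The *Toeplitz matrix* of order $n$ generated by $f$ is $T_n(f)=(f(i-j))_{1\le i,j\le n}$. It is a *circulant* if $f(i)=f(i-n)$ for $1\le i<n$. It is *benevolent* if $f$ is even and

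$$f(1)\le f(2)\le\dots\le f(\lfloor n/2\rfloor),\qquad f(i)\le f(n-i)\quad\text{for }1\le i<n/2 .$$

The permutation $\pi^*$ is $\langle 1,3,5,\dots,6,4,2\rangle$. ∎

For a circulant we index rows and columns by $\mathbb Z_n$ and regard $f$ as a function on $\mathbb Z_n$. We write $\|t\|$ for the distance from $t$ to the nearest multiple of $n$.

**Definition 2.2** Let $u=(u_1,\dots,u_s)$ be integers with $\gcd(u_1,\dots,u_s,n)=1$. For distinct $x,y\in\mathbb Z_n$, let $i(x,y)$ be the first index $i$ with $u_ix\ne u_iy$ in $\mathbb Z_n$. A function $f\colon\mathbb Z_n\to\mathbb R$, and the circulant it generates, are *lexicographically benevolent with multipliers $u$* if, for all distinct non-zero $x,y$ and $i=i(x,y)$,

$$\|u_ix\|\le\|u_iy\|\quad\Longrightarrow\quad f(x)\le f(y). \tag{1}$$

They are *lexicographically benevolent* if this holds for some $u$. ∎

Taking $y=-x$ shows that such a function is even.

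**Definition 2.3** The *$u$-ordering* $v_1,\dots,v_n$ lists the elements $x\in\mathbb Z_n$ in increasing lexicographic order of the vectors

$$\bigl(\|u_1x-\tfrac14\|,\ \dots,\ \|u_sx-\tfrac14\|\bigr).$$

The permutation $\pi_u$ is given by $\pi_u(v_t)=n+1-t$. ∎

There are no ties, since distinct residues have distinct distances from $\frac14$.

**Example 2.1** The choice $u=(1)$ gives exactly the benevolent circulants. The ordering is $0,1,-1,2,-2,\dots$, so $\pi_u$ is $\pi^*$ up to a symmetry of the cycle. ∎

**Example 2.2** For $n=12$ and $u=(6,1)$, condition (1) says that $f$ is even and

$$f(2)\le f(4)\le f(6)\le f(1)\le f(3)\le f(5).$$

The ordering is $0,2,10,4,8,6,1,11,3,9,5,7$. If the inequalities are strict, no renumbering makes the matrix benevolent. Indeed, its smallest off-diagonal entries form two disjoint cycles, whereas those of a benevolent matrix contain a Hamiltonian path. ∎

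**Example 2.3** The adjacency matrix of the $n$-cycle is lexicographically benevolent. Take $u=(m)$ for $n=2m+1$, and $u=(m,m+1)$ for $n=2m$. In the second case $\|(m+1)x\|=m-\|x\|$ for odd $x$. The negative of this matrix is benevolent. Thus the class covers both the longest and the shortest tour problem on symmetric Monge matrices [12]. ∎

**Theorem 2.4** *Let $B$ be a real Toeplitz matrix of order $n\ge2$, not assumed to be symmetric.*

(a) *The following statements are equivalent.*

1. *$B$ has the constant permutation property with respect to all Anti-Monge matrices.*
2. *$B$ is a circulant and has the constant permutation property with respect to the monotone Anti-Monge matrices.*
3. *$B$ is a lexicographically benevolent circulant.*

*If statement 3 holds with multipliers $u$, then $\pi_u$ solves* QAP$(A,B)$ *for every Anti-Monge matrix $A$.*

(b) *The permutation $\pi^*$ solves* QAP$(A,B)$ *for every monotone Anti-Monge matrix $A$ if and only if $B$ is benevolent.*

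The "if" direction of (b) is the main theorem of [2], which we use as stated here. For prime $n$, part (a) says that a circulant has the constant permutation property exactly when a substitution $x\mapsto cx$ with $c\ne0$ makes it benevolent.

**Corollary 2.5** *With $O(n^3\log n)$ operations one can decide whether a circulant of order $n$ has the constant permutation property and, if so, find the permutation.*

Both statements are proved in Section 3.

## 3 Proof of the Main Result

We change signs and maximize. For a matrix $W$, let $W(P,Q)$ be the sum of the entries with row index in $P$ and column index in $Q$. A function on an ordered set is *sorted* if it is non-increasing along the ordering. The sorted rearrangement of $\xi$ is denoted by $\xi^*$.

### 3.1 Reduction to orderings

Let $v_1,\dots,v_n$ be an ordering of the index set of a square matrix $W$, and put $S_p=\{v_1,\dots,v_p\}$. We call the ordering *optimal* if

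$$W(P,Q)\le W(S_{|P|},S_{|Q|}) \tag{2}$$

whenever $P\subseteq Q$ or $Q\subseteq P$. It is *strongly optimal* if (2) holds for all $P$ and $Q$.

**Lemma 3.1** *A permutation $\pi$ solves* QAP$(A,B)$ *for all monotone Anti-Monge matrices $A$ if and only if the ordering $v_t=\pi^{-1}(n+1-t)$ is optimal for $-B$. An optimal ordering for $W$ is optimal for every $W+cI$, and it is strongly optimal when $c$ is large.*

**Proof.** Let $R^{(pq)}$ have ones in its lower right $p\times q$ block and zeros elsewhere. These matrices are monotone and Anti-Monge. By [2, Lemma 3.4], every monotone Anti-Monge matrix is a constant matrix plus a non-negative combination of them. We have $Z(\pi,R^{(pq)},B)=B(S_p,S_q)$, and as $\pi$ varies, $(S_p,S_q)$ runs through all nested pairs of sets of these sizes. This proves the first claim.

Adding $cI$ adds $c\,|P\cap Q|$ to the left side of (2) and $c\min\{|P|,|Q|\}$ to the right side. The two coefficients agree for nested pairs. For all other pairs the first is smaller. ∎

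Given an ordering, we write $\varphi_q(x)=W(\{x\},S_q)$. Thus $\varphi_1$ is the column of $v_1$, and $\varphi_n$ is the vector of row sums.

**Lemma 3.2** *For an optimal ordering, $\varphi_q$ is sorted on $S_q$ and sorted on the complement of $S_q$. If every diagonal entry is a largest entry of $W$, then $\varphi_q$ is sorted on the whole index set.*

**Proof.** For the first claim, apply (2) with $Q=S_q$ to the subsets and to the supersets of $S_q$. Under the extra assumption,

$$\varphi_q(v_q)=\varphi_{q-1}(v_q)+W(v_q,v_q)\ \ge\ \varphi_{q-1}(v_{q+1})+W(v_{q+1},v_q)=\varphi_q(v_{q+1}).\qquad∎$$

We also need matrices $M$ whose row set $X$ and column set $Y$ are ordered separately. Write $X_p$ and $Y_q$ for the initial segments. The pair of orderings is *strongly optimal* if $M(P,Q)\le M(X_{|P|},Y_{|Q|})$ for all $P\subseteq X$ and $Q\subseteq Y$.

**Lemma 3.3** *Let the orderings of $X$ and $Y$ be strongly optimal for $M$.*

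(a) *$M$ maps non-negative sorted vectors to sorted vectors.*

(b) *$\xi^TM\eta\le(\xi^*)^TM\eta^*$ for all non-negative $\xi,\eta$.*

(c) *If $M$ has constant row sums and constant column sums, then (b) holds for all real $\xi,\eta$. Equality then implies $M(P,Q)=M(X_{|P|},Y_{|Q|})$ for all upper level sets $P$ of $\xi$ and $Q$ of $\eta$.*

**Proof.** For every $p$, the set $X_p$ maximizes the sum of $M\mathbf 1_{Y_q}$ over $p$-element sets. Hence this vector is sorted, and (a) follows.

Write $\xi=\sum\alpha_P\mathbf 1_P$ and $\eta=\sum\beta_Q\mathbf 1_Q$, summing over the non-empty upper level sets. All coefficients are positive, except possibly $\alpha_X=\min\xi$ and $\beta_Y=\min\eta$. Then

$$(\xi^*)^TM\eta^*-\xi^TM\eta=\sum_{P,Q}\alpha_P\beta_Q\bigl(M(X_{|P|},Y_{|Q|})-M(P,Q)\bigr).$$

This gives (b). It also gives (c), because there the terms with $P=X$ or $Q=Y$ vanish. ∎

Finally, for a subgroup $K$ of $\mathbb Z_n$ we put

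$$K^+=\{x\in\mathbb Z_n: 2x\in K\}.$$

This subgroup is the union of the cosets $X$ of $K$ with $X=-X$. We call these cosets the *sides* of $K$. Since $\mathbb Z_n/K$ is cyclic, there are at most two sides, and $K$ is one of them.

### 3.2 The condition is sufficient

Let $W$ be a symmetric matrix with an ordered index set. For an involution $\sigma$ of this set, let $F$ be its set of fixed points and $H=\{x: x\text{ precedes }\sigma x\}$. We call $\sigma$ a *mirror* if

(M1) $W(\sigma x,\sigma y)=W(x,y)$ for all $x,y\notin F$;

(M2) $W(x,y)\ge W(\sigma x,y)$ for all $x\in H$ and $y\in H\cup F$.

The next lemma is the standard two-point rearrangement argument; compare [11].

**Lemma 3.4** *If any two consecutive elements are exchanged by some mirror, then the ordering is strongly optimal.*

**Proof.** For a mirror $\sigma$, obtain $P^\sigma$ from $P$ by replacing $\sigma x$ with $x$ whenever $x\in H\setminus P$ and $\sigma x\in P$. We claim that $W(P^\sigma,Q^\sigma)\ge W(P,Q)$.

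Split $W$ into blocks according to the orbits of $\sigma$. Two orbits of size two give a block $\begin{pmatrix}\alpha&\beta\\ \beta&\alpha\end{pmatrix}$ with $\alpha\ge\beta$. If exactly one row and one column of this block are selected, its contribution becomes $\alpha$. Otherwise its contribution is unchanged. By (M2) and symmetry, a block involving a fixed point does not lose either. This proves the claim.

Among the maximizing pairs $(P,Q)$ of given sizes, take one with the smallest sum of ranks in the ordering. No mirror changes it. Hence $P$ and $Q$ are initial segments. ∎

**Proposition 3.5** *Let $f$ be lexicographically benevolent with multipliers $u$, and suppose that $f(0)=\min f$. Then the $u$-ordering is strongly optimal for $W=-T_n(f)$.*

**Proof.** Put $w=-f$ and $K_i=\{x: u_1x=\dots=u_ix=0\}$, with $K_0=\mathbb Z_n$. Implication (1) now holds for all distinct $x,y$. For $x=0$ its conclusion is true, and for $y=0$ its premise is false.

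We first show that $w$ is constant on every coset $X$ of $K_i$ outside $K_i^+$. Let $x,x'\in X$. Since $-x'\notin X$, the index $j=i(x,-x')$ is at most $i$. So $u_jx=u_jx'$, and therefore $\|u_jx\|=\|u_j(-x')\|$. Using (1) in both directions gives $w(x)=w(-x')=w(x')$.

Now let $a\ne b$. We construct a mirror that exchanges them. Put $i=i(a,b)$, $K=K_{i-1}$ and $C=a+K^+$, and define

$$\sigma x=\begin{cases}a+b-x&\text{if }x\in C\text{ and }u_i(a+b-x)\ne u_ix,\\ x&\text{otherwise.}\end{cases}$$

For $x\in C$ we have $(a+b-x)-x=(b-a)+2(a-x)\in K$. Thus $\sigma$ is an involution that preserves each coset of $K$. It exchanges $a$ and $b$, and it satisfies (M1) because $w$ is even.

Consider the reflection $t\mapsto\bar t=u_i(a+b)-t$ of the circle $\mathbb R/n\mathbb Z$. Its two fixed points are multiples of $\frac12$. They bound an open half-circle $\Gamma$ containing $\frac14$. For $t\in\Gamma$ and $t'$ in the closure of $\Gamma$,

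$$\|t-t'\|\le\|\bar t-t'\|, \tag{3}$$

with strict inequality if $t'\in\Gamma$. Taking $t'=\frac14$ shows that $H=\{x\in C: u_ix\in\Gamma\}$.

To verify (M2), let $x\in H$ and $y\in H\cup F$. The elements $x-y$ and $\sigma x-y$ lie in one coset of $K$, and $i(x-y,\sigma x-y)=i$. If $y\notin C$, this coset lies outside $K^+$, so $w(x-y)=w(\sigma x-y)$. If $y\in C$, then $u_iy$ lies in the closure of $\Gamma$, and (3) and (1) give $w(x-y)\ge w(\sigma x-y)$. Lemma 3.4 completes the proof. ∎

### 3.3 The condition is necessary

In this subsection $w$ is an even function on $\mathbb Z_n$ and $W(x,y)=w(x-y)$. Any block of $W$ whose rows and columns are two cosets of one subgroup has constant row sums and constant column sums.

We shall descend along a chain of subgroups, keeping track of both sides of each subgroup.

**Definition 3.6** A *$K$-ordering* consists of an ordering of each side of $K$ such that, for all sides $X$ and $Y$ (possibly equal), the orderings are strongly optimal for the block of $W$ on $X\times Y$. It is *normalized* if $0$ is the first element of $K$. ∎

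Translation by an element of $K$ turns a $K$-ordering into another one. So every $K$-ordering can be normalized.

**Lemma 3.7** *Consider a normalized $K$-ordering. Let $L\subseteq K$ be a subgroup such that every coset of $L$ in $K^+$ occupies consecutive places in its side.*

(a) *The function $w$ is sorted on each side.*

(b) *If two distinct cosets of $L$ in one side have the same $w$-sum, then $w$ is constant on their union. In particular, $w$ is constant on each coset of $L$ in $K^+\setminus L^+$.*

(c) *The induced orderings of the sides of $L$ form an $L$-ordering.*

**Proof.** Part (a) is Lemma 3.3(a), applied to the column of $0$. By (a), every value on the earlier of two cosets is at least every value on the later one. This gives the first statement of (b). For the second, compare a coset $U$ with $-U$.

For (c), let $U,U'$ be sides of $L$. They lie in $K^+$. Let $T$ and $T'$ be the unions of the cosets preceding $U$ and $U'$ in their respective sides of $K$. For $P\subseteq U$ and $Q\subseteq U'$, the difference $W(T\cup P,T'\cup Q)-W(P,Q)$ depends only on $|P|$ and $|Q|$. Hence initial segments of $U$ and $U'$ maximize $W(P,Q)$. ∎

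**Lemma 3.8 (The multiplier lemma)** *Suppose that $K\neq\{0\}$ and that a $K$-ordering exists. Then there are an integer $u$ with $uK\ne\{0\}$ and a $K$-ordering along which $\|ux-\frac14\|$ is non-decreasing on each side.*

**Proof.** Fix a normalized $K$-ordering, and restrict $W$ to $K^+\times K^+$. Let $V$ be the space of real functions on $K^+$ that sum to zero on each side. It is non-zero and invariant under $W$. Let $\lambda$ be the largest eigenvalue of $W$ on $V$, and let $E\subseteq V$ be its eigenspace. The space $E$ is invariant under all translations by elements of $K^+$.

The first three steps show that every function in $E$ is sorted in some $K$-ordering.

*Step 1: rearrangement preserves $E$.* For $\xi\in E$, let $\xi^*\in V$ be obtained by sorting on each side separately. Applying Lemma 3.3(c) to each block gives

$$\lambda\,\xi^T\xi=\xi^TW\xi\le(\xi^*)^TW\xi^*\le\lambda\,(\xi^*)^T\xi^*=\lambda\,\xi^T\xi .$$

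Hence $\xi^*\in E$, and equality holds in each block.

*Step 2: sorting permutes cosets and preserves block sums.* Let $L$ be the group of those $t\in K$ that are periods of every function in $E$. Suppose that $x,y$ lie in one side and $x-y\notin L$. By translation invariance, some function in $E$ distinguishes $x$ from $y$. Thus every $\xi\in E$ outside finitely many proper subspaces takes distinct values on distinct $L$-cosets of the same side. Fix such a $\xi$.

On each side, $\xi^*$ takes each of its values exactly $|L|$ times. It is also constant on $L$-cosets, since $\xi^*\in E$. So the $L$-cosets occupy consecutive places, and Lemma 3.7 applies. Moreover, there is a permutation $\kappa$ of the $L$-cosets in $K^+$ that preserves the sides and satisfies $\xi^*(\kappa U)=\xi(U)$ for every coset $U$.

By the equality statement in Lemma 3.3(c), $W(P,Q)=W(\kappa P,\kappa Q)$ whenever $P$ and $Q$ are upper level sets of $\xi$ on sides. Every $L$-coset is the difference of two such sets, one of which may be empty. Taking differences gives

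$$W(U,U')=W(\kappa U,\kappa U')$$

for all $L$-cosets $U,U'$ in $K^+$. The left side is $|L|$ times the $w$-sum of the coset $U-U'$, and similarly on the right. The cosets $U-U'$ and $\kappa U-\kappa U'$ lie in the same side. By Lemma 3.7(b),

$$U-U'=\kappa U-\kappa U',\quad\text{or }w\text{ is constant on the union of these two cosets.} \tag{4}$$

*Step 3: lifting $\kappa$ to a symmetry of $W$.* Put $J=L^+$ if $w$ takes more than one value on $L^+\setminus L$, and $J=L$ otherwise. By Lemma 3.7(b), $w$ is constant on every $L$-coset in $K^+\setminus J$.

If $U-U'\subseteq J$, then $\kappa U-\kappa U'=U-U'$. This is trivial for $U=U'$. For $U\ne U'$ the function $w$ is not constant on $U-U'$, so it follows from (4). Consequently, for each $J$-coset $C$ in $K^+$ there is an element $t_C$ such that $\kappa U=U+t_C$ for all $L$-cosets $U\subseteq C$.

Define $\tau x=x+t_C$ for $x\in C$. This permutation of $K^+$ maps each $U$ onto $\kappa U$. We claim that

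$$w(\tau x-\tau y)=w(x-y)\qquad\text{for all }x,y\in K^+.$$

If $x-y\in J$, the two arguments are equal. Otherwise $w$ is constant on the $L$-coset of $x-y$, and either alternative in (4) gives the claim.

Now order each side by letting $x$ precede $y$ when $\tau x$ precedes $\tau y$ in the original ordering. This is a $K$-ordering in which $\xi=\xi^*\circ\tau$ is sorted.

The functions $\xi$ just considered are dense in $E$. There are finitely many $K$-orderings, and being sorted in one of them is a closed condition. Hence every function in $E$ is sorted in some $K$-ordering.

*Step 4: choosing a cosine.* Since $E$ is non-zero and translation invariant, its complexification contains a character of $K^+$. This character has the form $x\mapsto e^{2\pi \mathrm i\,ux/n}$ for an integer $u$. It sums to zero on $K$, so $uK\ne\{0\}$. Its real and imaginary parts lie in $E$, and therefore so does

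$$\xi(x)=\cos\frac{2\pi(ux-\frac14)}{n}.$$

This is a strictly decreasing function of $\|ux-\frac14\|$. A $K$-ordering in which it is sorted has the required property. ∎

**Proposition 3.9** *If $W$ has a strongly optimal ordering, then $f=-w$ is lexicographically benevolent.*

**Proof.** We construct subgroups $\mathbb Z_n=K_0\supsetneq K_1\supsetneq\dots\supsetneq K_s=\{0\}$ with two properties: a $K_i$-ordering exists, and $w$ is constant on every coset of $K_i$ outside $K_i^+$. Both hold for $i=0$.

Suppose that $K=K_{i-1}\ne\{0\}$. Take the integer $u_i$ and the $K$-ordering from Lemma 3.8, and put $K_i=\{x\in K: u_ix=0\}$. On each side of $K$, the sets on which $\|u_ix-\frac14\|$ takes a given value are the cosets of $K_i$. So these cosets occupy consecutive places, and $K_i$ comes first in $K$. A translation by an element of $K_i$ normalizes the ordering and does not change $u_ix$. Parts (b) and (c) of Lemma 3.7 now give both properties for $K_i$. Part (a) gives, for $x,y$ in the same side of $K$,

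$$\|u_ix-\tfrac14\|<\|u_iy-\tfrac14\|\quad\Longrightarrow\quad w(x)\ge w(y). \tag{5}$$

The construction ends with $K_s=\{0\}$, which means that $\gcd(u_1,\dots,u_s,n)=1$.

To verify (1), let $i=i(x,y)$ and $\|u_ix\|\le\|u_iy\|$. Then $x$ and $y$ lie in one coset of $K_{i-1}$. If this coset is not a side, then $w(x)=w(y)$. Suppose that it is a side. If $\|u_ix\|<\|u_iy\|$, these integers differ by at least one, and (5) applies. Otherwise $u_iy=-u_ix\ne u_ix$, and (5) applies to one of the pairs $(x,y)$ and $(-x,-y)$. Since $w$ is even, $w(x)\ge w(y)$ in all cases. ∎

### 3.4 Completing the proof

**Lemma 3.10** *A Toeplitz matrix with the constant permutation property is symmetric.*

**Proof.** Take an optimal ordering for $W=-B$, and put $\bar P=\{n+1-x:x\in P\}$. The Toeplitz structure gives $W(P,Q)=W(\bar Q,\bar P)$. Hence

$$W(S_p,S_q)=W(\bar S_q,\bar S_p)\le W(S_q,S_p).$$

Exchanging $p$ and $q$ gives equality. Taking differences in $p$ and in $q$ yields $W(v_p,v_q)=W(v_q,v_p)$. ∎

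**Proof of Theorem 2.4.** Let $B=T_n(f)$. Its row sums $\rho_i$ satisfy

$$\rho_{i+1}-\rho_i=f(i)-f(i-n). \tag{6}$$

(a) $1\Rightarrow2$. For arbitrary reals $c_i$, the matrix with entries $a_{ij}=c_i$ and its negative are both Anti-Monge. So one permutation both minimizes and maximizes $\sum_i c_{\pi(i)}\rho_i$. This forces all $\rho_i$ to be equal, and $B$ is a circulant by (6).

$2\Rightarrow3$. By Lemma 3.10, $f$ is even. By Lemma 3.1, $-B$ has a strongly optimal ordering after a change of $f(0)$. Proposition 3.9 applies, and condition (1) does not involve $f(0)$.

$3\Rightarrow1$. By Lemma 3.1 we may assume that $f(0)=\min f$. Proposition 3.5 and Lemma 3.1 show that $\pi_u$ is optimal for all monotone Anti-Monge matrices. Any Anti-Monge matrix becomes monotone, and stays Anti-Monge, when $c(i+j)$ is added to $a_{ij}$ for a large $c$. Since $B$ has constant row and column sums, this changes the objective function only by a constant (compare [2, Observation 7.2]).

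(b) Only the necessity of benevolence remains. By Lemma 3.10, $f$ is even. The ordering belonging to $\pi^*$ is the reverse of $1,n,2,n-1,\dots$. It starts with $m=\lfloor n/2\rfloor+1$, and it contains $m,m-1,\dots,1$ in this order. Lemma 3.2 with $q=1$ gives $f(1)\le\dots\le f(m-1)$. With $q=n$ it gives $\rho_{i+1}\le\rho_i$ for $i<m$, which by (6) means $f(i)\le f(n-i)$. ∎

**Proof of Corollary 2.5.** Build a directed graph whose vertices are the subgroups of $\mathbb Z_n$. For each subgroup $K$ and each $u\in\mathbb Z_n$, test whether $f(x)\le f(y)$ holds for all non-zero $x,y$ with

$$x-y\in K,\qquad ux\ne uy,\qquad \|ux\|\le\|uy\|.$$

If so, draw an arc with label $u$ from $K$ to $\{x\in K:ux=0\}$. The valid sequences of multipliers are exactly the label sequences of the walks from $\mathbb Z_n$ to $\{0\}$. The tests take $O(n^2\sum_{d\mid n}d)=O(n^3\log n)$ operations. Finding a path and sorting according to Definition 2.3 take less. ∎

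## 4 Periodic Toeplitz Matrices

Let $f\colon\mathbb Z\to\mathbb R$ have period $N$. The $k$-benevolent functions of [2] are those that, regarded on $\mathbb Z_N$, satisfy (1) with $u=(1)$ and attain their minimum at $0$. In [2] the order $n$ is a multiple of $N$. The next theorem removes this restriction, and it finds all periodic functions that work for infinitely many orders.

**Theorem 4.1** *Let $f\colon\mathbb Z\to\mathbb R$ have least period $N\ge2$. The following statements are equivalent.*

1. *$T_n(f)$ has the constant permutation property for infinitely many $n$.*
2. *$f$ is lexicographically benevolent on $\mathbb Z_N$, and $f(0)=\min f$.*
3. *$T_n(f)$ has the constant permutation property for all $n\equiv0,1,-1\pmod N$.*

*If statement 2 holds with $u=(1)$, then $T_n(f)$ has the property for every $n$.*

**Proof.** Put $W=-T_n(f)$, and let $C=-T_N(f)$ be indexed by $\mathbb Z_N$. By a *class* we mean the set of indices in $\{1,\dots,n\}$ with a given residue modulo $N$. The implication $3\Rightarrow1$ is trivial.

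$2\Rightarrow3$. By Proposition 3.5, the $u$-ordering and all its translates are strongly optimal for $C$. Let $c$ be the vector of class sizes. If $n\equiv0,\pm1\pmod N$, then $c$ is constant apart from at most one entry, so it is sorted in some translate. If $u=(1)$, this is true for every $n$, because the larger classes form a cyclic interval. Fix such a translate, and order $\{1,\dots,n\}$ class by class accordingly.

Let $\xi,\eta,\hat\xi,\hat\eta$ count the elements of $P,Q,S_{|P|},S_{|Q|}$ in each class. Since $c$ is sorted, we have $\xi^*\le c$. So $\hat\xi$ has the same total as $\xi^*$ and at least as large partial sums, and $\hat\xi$ is itself sorted. The same holds for $\hat\eta$ and $\eta^*$. The vectors $C\eta^*$ and $C\hat\xi$ are sorted by Lemma 3.3(a). Lemma 3.3(b) and summation by parts give

$$W(P,Q)=\xi^TC\eta\le(\xi^*)^TC\eta^*\le\hat\xi^{\,T}C\eta^*\le\hat\xi^{\,T}C\hat\eta=W(S_{|P|},S_{|Q|}).$$

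By Lemma 3.1, this proves statement 3 and the last assertion of the theorem.

$1\Rightarrow2$. Take $n\ge3N$ such that $W$ has an optimal ordering. By Lemma 3.10, $W$ is symmetric. Choose $1<j<l$ such that $v_1,v_j,v_l$ lie in one class. Their rows are equal. For $q\ge j$, Lemma 3.2 gives

$$\varphi_q(v_1)\ge\varphi_q(v_2)\ge\varphi_q(v_j)=\varphi_q(v_1).$$

Subtracting the resulting equalities for $q=l$ and $q=l-1$ yields $W(v_2,v_l)=W(v_1,v_l)=-f(0)$. On the other hand, $W(v_2,v_l)=W(v_2,v_1)$. This is the largest off-diagonal entry, by (2) with $P=Q$ of size two. Hence $f(0)=\min f$.

By Lemma 3.2, every $\varphi_q$ is now sorted. An index placed between two members of a class agrees with them in every $\varphi_q$, so it has the same row. Since $N$ is the least period, it belongs to the same class. Thus each class occupies consecutive places, and we obtain an ordering of $\mathbb Z_N$.

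One such ordering, with initial segments $S'_p$, occurs for infinitely many $n$. Let $P',Q'\subseteq\mathbb Z_N$ be nested, and put $k=\lfloor n/N\rfloor$. Fix $k$ indices in each class, and apply (2) to the fixed indices lying over $P'$ and over $Q'$. This gives

$$k^2\,C(P',Q')\le k^2\,C(S'_{|P'|},S'_{|Q'|})+O(k),$$

with an implied constant depending only on $f$. Letting $k\to\infty$ shows that the ordering is optimal for $C$. Lemma 3.1 and Theorem 2.4(a) finish the proof. ∎

The existence of a constant optimal permutation for the path matrix, proved separately in [2, Theorem 5.2], is the case $n=N-1$ of Theorem 4.1 applied to Example 2.3.

## 5 Toeplitz Matrices with Bounded Bandwidth

Two examples in [2] show that the constant permutation property can fail at bandwidth two. For every fixed function of finite support we now decide whether it fails for all large orders.

**Theorem 5.1** *Let $f\colon\mathbb Z\to\mathbb R$ have finite support. Then $T_n(f)$ has the constant permutation property for infinitely many $n$ if and only if $f$ is even and one of the following holds:*

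(i) *$f(1)\le f(2)\le f(3)\le\cdots$;*

(ii) *exactly one of $f(1),f(2),f(3),\dots$ is non-zero, and it is positive.*

**Proof.** *Sufficiency.* In case (i) every $T_n(f)$ is benevolent. Case (ii) is stated without proof in [2, Section 5.2], so we supply one.

We may assume that $f(\pm k)=1$ and that all other values are zero. Let $n$ be a multiple of $2k$. Then $T_n(f)$ is the adjacency matrix of $k$ disjoint paths with $n/k$ vertices each. Let $H_c$ be the $n\times n$ matrix with ones where $i+j=c$ and zeros elsewhere. The graph of $H_{n+1}+H_{n+1+2k}$ consists of the paths

$$i,\quad n+1-i,\quad i+2k,\quad n+1-i-2k,\quad\dots,\quad 2k+1-i\qquad(1\le i\le k).$$

So this matrix is a renumbering of $T_n(f)$.

For $n+1\le c\le 2n+1$, the matrix $H_c$ has $2n+1-c$ ones, at most one in each row and column. Deleting rows and columns shows that $H_c(P,Q)\ge\max\{0,|P|+|Q|+1-c\}$. Initial segments of $1,\dots,n$ attain this bound for both values of $c$. Now apply Lemma 3.1.

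*Necessity.* By Lemma 3.10, $f$ is even. We may assume that there is a largest $b\ge1$ with $f(b)\ne0$. Put $w(d)=-f(d)$ for $d\ne0$, and $w(0)=1+\sum_{d\ne0}|w(d)|$. Let $n$ be large and such that $W=T_n(w)$ has an optimal ordering. By Lemma 3.2, all $\varphi_q$ are sorted. With $\omega=\sum_d w(d)$, the row sums are

$$\varphi_n(x)=\varphi_n(n+1-x)=\omega-\sum_{d\ge x}w(d)\qquad(1\le x\le\lceil n/2\rceil). \tag{7}$$

*Case 1: $w(d)\le0$ for all $d\ge1$.* Let $a\ge1$ be least with $w(a)\ne0$, and suppose that $a<b$. By (7), $S_{2a}$ consists of the first $a$ and the last $a$ indices, and $a+1$ precedes $z=\lfloor n/2\rfloor$. But $\varphi_{2a}(a+1)=w(a)<0=\varphi_{2a}(z)$, a contradiction. So $a=b$, and (ii) holds.

*Case 2: $w(a)>0$ for some $a\ge1$.* Let $D=\{d\in\mathbb Z:w(d)>0\}$, $m=|D|$ and $\mu=\sum_{d\in D}w(d)$.

We first show that $v_1$ is far from both ends. If $p(2b+1)\le n$, choose a set $P$ of $p$ indices $x$ whose intervals $[x-b,x+b]$ are disjoint and contained in $[1,n]$. Then $P\subseteq P+D$ and $W(P,P+D)=p\mu$. No row can contribute more than $\mu$, so (2) forces $S_p+D\subseteq S_{mp}$, where the sum is taken in $\mathbb Z$. Iterating from $p=1$ gives $v_1\pm ja\in[1,n]$ whenever $m^{j-1}(2b+1)\le n$. Thus the distance from $v_1$ to both ends tends to infinity with $n$.

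In particular, the largest row sum is $\varphi_n(v_1)=\omega$. Since $\varphi_n(b)\ne\omega$, the smallest row sum is less than $\omega$. So $v_n$ is within distance $b$ of an end, and $\varphi_1(v_n)=0$. As $\varphi_1$ is sorted, it follows that $w\ge0$. Hence $W$ maps non-negative sorted vectors to non-negative sorted vectors, and $\psi_j=W^j\mathbf 1_{\{v_1\}}$ is sorted for every $j$.

Next, $\gcd D=1$. Otherwise $\psi_j(v_1+1)=0$ for all $j$. The index $x\in[1,b]$ with $x\equiv v_1\pmod b$ has $\psi_j(x)>0$ for some $j$, so it would precede $v_1+1$. This contradicts $\varphi_n(x)<\omega=\varphi_n(v_1+1)$.

The function $\hat w(t)=\sum_d w(d)\cos dt$ is positive by the choice of $w(0)$. Since $\gcd D=1$, its maximum on $[0,\pi]$ is attained only at $t=0$. The $j$-fold convolution power $w_j$ of $w$ satisfies

$$w_j(d)-w_j(d+1)=\frac1\pi\int_0^\pi\hat w(t)^j\bigl(\cos dt-\cos(d+1)t\bigr)\,dt .$$

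For $1\le d\le b$, the bracket is positive on an interval $(0,\delta]$. On a smaller interval $[0,\delta']$, the function $\hat w$ exceeds its maximum over $[\delta,\pi]$ by a fixed factor greater than one. So all these integrals are positive for some $j$ depending only on $w$.

For large $n$ we have $\psi_j(v_1+d)=w_j(d)$ for $1\le d\le b+1$. Therefore $v_1+1,\dots,v_1+b+1$ appear in this order. Since $\varphi_1$ is sorted, $w(1)\ge\dots\ge w(b+1)=0$, which is (i). ∎

## 6 Conclusions

For circulant matrices, the sufficient condition of Burkard, Çela, Rote and Woeginger has been replaced by an exact one. A constant optimal permutation exists precisely for the lexicographically benevolent circulants, and it is found by one lexicographic sort. With respect to all Anti-Monge matrices, this characterizes the constant permutation property among all Toeplitz matrices.

With respect to monotone Anti-Monge matrices, we have also settled the case of the prescribed permutation $\pi^*$. For periodic and for finitely supported generating functions, we have decided when the property holds for infinitely many orders. The characterization for an arbitrary non-circulant Toeplitz matrix of one given order remains open. Our results also do not determine the complexity of QAP$(A,B)$ for circulants that lack the property.

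## References

[1] A. Baernstein II and B. A. Taylor, Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space, *Duke Math. J.* **43**, 1976, 245–268.

[2] R. E. Burkard, E. Çela, G. Rote and G. J. Woeginger, The quadratic assignment problem with a monotone anti-Monge and a symmetric Toeplitz matrix: easy and hard cases, *Math. Programming* **82**, 1998, 125–158. Statement numbers refer to the preliminary version, SFB F003 Report 34, Graz, 1995.

[3] E. Çela, V. G. Deineko and G. J. Woeginger, Well-solvable cases of the QAP with block-structured matrices, *Discrete Appl. Math.* **186**, 2015, 56–65.

[4] E. Çela, V. G. Deineko and G. J. Woeginger, New special cases of the quadratic assignment problem with diagonally structured coefficient matrices, *European J. Oper. Res.* **267**, 2018, 818–834; arXiv:1609.06223.

[5] V. G. Deineko and G. J. Woeginger, A solvable case of the quadratic assignment problem, *Oper. Res. Letters* **22**, 1998, 13–17.

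[6] V. M. Demidenko, Quadratic assignment problems with additively monotone matrices and incomplete anti-Monge matrices: conditions for effective solvability, *Discrete Math. Appl.* **17**, 2007, 105–133.

[7] V. M. Demidenko, G. Finke and V. S. Gordon, Well solvable cases of the quadratic assignment problem with monotone and bimonotone matrices, *J. Math. Model. Algorithms* **5**, 2006, 167–187.

[8] G. H. Hardy, J. E. Littlewood and G. Pólya, The maximum of a certain bilinear form, *Proc. London Math. Soc.* **25**, 1926, 265–282.

[9] M. Laurent and M. Seminaroti, The quadratic assignment problem is easy for Robinsonian matrices with Toeplitz structure, *Oper. Res. Letters* **43**, 2015, 103–109.

[10] U. Pferschy, R. Rudolf and G. J. Woeginger, Monge matrices make maximization manageable, *Oper. Res. Letters* **16**, 1994, 245–254.

[11] A. R. Pruss, Discrete convolution-rearrangement inequalities and the Faber–Krahn inequality on regular trees, *Duke Math. J.* **91**, 1998, 463–514. See also arXiv:math/9810164, Section 4.

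[12] F. Supnick, Extreme Hamiltonian lines, *Annals of Math.* **66**, 1957, 179–201.
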